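# Exact constants for least squares estimation with complexity penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression model $Y_i=g_0(z_i)+W_i$, $i=1,\ldots,n$, let any estimator designed for normal errors be given. We show that some penalized least squares estimator has, to first order, no larger risk, at every $g_0$ and under all independent sub-Gaussian errors with the same variance. The remainder is a uniform entropy at a fixed resolution, divided by $n$. If the errors have a regular density, the attainable risk functions are those of the normal model with the inverse Fisher information as variance, and the density need not be known. No smoothness of $g_0$ is required. As examples, we obtain exact adaptive minimaxity over Sobolev, Hölder, shape restricted and general uniform Glivenko–Cantelli classes.

## 1. Introduction

Let $n\ge2$, and suppose that we observe
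$$Y_i=g_0(z_i)+W_i,\quad i=1,\ldots,n,$$
where $z_1,\ldots,z_n$ are fixed points of an arbitrary set, and the errors $W_i$ are independent. We identify a function $g$ with the vector of its values at the $z_i$. We write $|g|$ for its Euclidean norm, $\|g\|^2=|g|^2/n$, and $|g|_\infty=\max_i|g(z_i)|$. Let $\mathcal W(\sigma,K)$ be the set of distributions of independent errors with
$$\mathbf EW_i=0,\quad \mathbf EW_i^2=\sigma^2,\quad \mathbf Ee^{W_i^2/K^2}\le2,\quad i=1,\ldots,n. \tag{1.1}$$
A penalty $\mathrm{pen}:\mathcal G\to[0,\infty]$ defines the estimator
$$\hat g_n=\arg\min_{g\in\mathcal G}\{\|Y-g\|^2+\mathrm{pen}^2(g)\}. \tag{1.2}$$
Our starting point is the following result, in which $H(u,\cdot)$ is the $u$-entropy for $\|\cdot\|$.

**Theorem 1.1** (van de Geer (2001)). *Fix $g_*\in\mathcal G$. Suppose that $\Psi(\delta)/\delta^2$ is decreasing and that*
$$\Psi(\delta)\ge\delta\vee\int_0^\delta H^{1/2}\big(u,\{g\in\mathcal G:\|g-g_*\|^2+\mathrm{pen}^2(g)\le\delta^2\}\big)\,du .$$
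*There are constants $c,c_0$, depending on $K$, such that $\sqrt n\delta_n^2\ge c\Psi(\delta_n)$ implies*
$$\mathbf E\|\hat g_n-g_0\|^2\le2\big(\|g_*-g_0\|^2+\mathrm{pen}^2(g_*)+\delta_n^2\big)+c_0/n .$$

This gives rates in great generality, but the penalty and the leading term are inflated by large factors depending on $K$. Van de Geer contrasts it with the exact constants known for Sobolev classes (Nussbaum (1985), Golubev and Nussbaum (1992)), whose proofs depend on the special structure of those classes. She also doubts that penalization is always the best way to adapt. This leaves two questions. Is there a theory of exact constants as general as the theory of rates? And can penalized least squares attain these constants?

We answer both by comparison with the normal model. An estimator is a measurable map $T:\mathbf R^n\to\mathbf R^n$. Its risk $\mathbf E\|T(g+W)-g\|^2$ is denoted by $R_{\sigma^2}(T,g)$ for $\mathcal N(0,\sigma^2)$ errors, and by $R_p(T,g)$ for errors with common density $p$. Complexity is measured as follows.

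**Definition.** *Let $f_1,f_2,\ldots$ be functions, and let $L_j\ge1$ satisfy $\sum_je^{-L_j}\le1$. We call*
$$L(g)=\min\{L_j:\ |g-f_j|_\infty\le\epsilon\},\qquad \min\emptyset=\infty,$$
*an $\epsilon$-code. The first index attaining the minimum is denoted by $j(g)$.*

If $H_\infty(\epsilon,\mathcal G)$ is the $\epsilon$-entropy for $|\cdot|_\infty$, one can take $L=H_\infty(\epsilon,\mathcal G)+1$ on $\mathcal G$. The resolution $\epsilon$ will not depend on $n$. For the usual nonparametric classes $L$ is therefore at most a power of $\log n$, whereas $n$ times the risk grows like a power of $n$.

Section 2 contains the main result on penalized least squares. Section 3 shows that, when all estimators are allowed, the error density enters only through its Fisher information. Section 4 gives examples, and Section 5 discusses related work. Throughout, $\mathcal B=\{g:|g|_\infty\le B\}$, with $1\le B<\infty$.

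## 2. Penalized least squares

**Theorem 2.1.** *For all $\sigma,K>0$ and $0<\eta\le1$ there are $\epsilon>0$ and $C<\infty$, depending only on $\sigma,K,\eta$, with the following property. Let $n$, $B$, an estimator $T$ and an $\epsilon$-code $L$ be given. Then there is a penalty on $\mathcal B$ for which (1.2) has a unique solution $\hat g_n$, and*
$$\mathbf E\|\hat g_n-g_0\|^2\le(1+\eta)\,R_{(1+\eta)\sigma^2}(T,g_0)+C\,\frac{L(g_0)}n \tag{2.1}$$
*for all $g_0\in\mathcal B$ and all error distributions in $\mathcal W(\sigma,K)$.*

Nothing is assumed about $T$, and $K$ appears only in the remainder. Since (2.1) holds at each $g_0$, it transfers minimax bounds, adaptivity and oracle inequalities alike.

We need some notation. For a random vector $\theta$ with finitely many values, put $\mathrm{mmse}(\theta|X)=\mathbf E|\theta-\mathbf E(\theta|X)|^2$. We call $G_v=\theta+Z/\sqrt v$, with $Z$ an independent standard normal vector, an observation of precision $v$. Independent observations of precisions $v$ and $w$ are equivalent to one of precision $v+w$, by sufficiency in one direction and by randomization in the other. Let $m(v)=\mathrm{mmse}(\theta|G_v)$, and let $\mathcal I(v)=I(\theta;G_v)$ be the mutual information. Then $m$ is non-increasing, and by Guo, Shamai and Verdú (2005),
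$$\mathcal I(v)=\frac12\int_0^vm(w)\,dw. \tag{2.2}$$

The proof uses three lemmas. The first is the classical reduction to Bayes risks.

**Lemma 2.2.** *Let $\mathcal T$ be a compact convex set. For $x$ in some index set, let $r(\cdot,x):\mathcal T\to[0,\infty)$ be convex and lower semi-continuous, and let $\beta(x)<\infty$. Suppose that for each finitely supported prior $\Pi$, some $S\in\mathcal T$ has $\int r(S,x)\,d\Pi\le\int\beta\,d\Pi$. Then some $S\in\mathcal T$ has $r(S,x)\le\beta(x)$ for all $x$.*

**Proof.** By compactness it suffices to treat a finite index set. The vectors that dominate $r(S,\cdot)$ for some $S$ form a closed convex set. If $\beta$ were not in this set, a strictly separating hyperplane would have a non-negative normal. After normalization, this is a prior violating the assumption. □

Indices with $\beta(x)=\infty$ will be discarded without mention. The next lemma lets us change the error distribution, with no error term depending on $n$.

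**Lemma 2.3.** *Let $N$ and $N'$ each have independent centered coordinates, with $\mathrm{var}(N_i)=\mathrm{var}(N_i')\le1$. Suppose that for some $\Gamma\ge1$, every coordinate $\xi$ satisfies*
$$\mathbf Ee^{t\xi}\le e^{\Gamma t^2}\ \ (t\in\mathbf R),\qquad \mathbf E|\xi|^3e^{|\xi|}\le\Gamma. \tag{2.3}$$
*Let $0<\delta\le1$, $\kappa=8\Gamma/\delta$ and $\epsilon=\delta/(50\Gamma)$. Let $\mu\neq0$ be a finite measure with finite support, and $L$ an $\epsilon$-code that is finite on this support. Then*
$$\mathbf E\log\int e^{\langle N,h\rangle-\delta|h|^2-\kappa L(h)}\,d\mu(h)\le\mathbf E\log\int e^{\langle N',h\rangle}\,d\mu(h). \tag{2.4}$$

**Proof.** We may take $N$ and $N'$ independent. First let $\nu$ be a probability measure on $[-2\epsilon,2\epsilon]$. We claim that
$$\mathbf E\log\int e^{N_it-\delta t^2/8}\,d\nu(t)\le\mathbf E\log\int e^{N_i't}\,d\nu(t). \tag{2.5}$$
Put $\Lambda(x)=\log\int e^{xt}d\nu$, $d\nu_x=e^{xt-\Lambda(x)}d\nu$ and $q=\int t^2d\nu$. The density $d\nu_x/d\nu$ lies between $e^{-4\epsilon|x|}$ and $e^{4\epsilon|x|}$. Since $\Lambda'''(x)$ is the third central moment of $\nu_x$, we have $|\Lambda'''(x)|\le4\epsilon qe^{|x|}$. The first two moments of $N_i$ and $N_i'$ agree, so Taylor's formula gives
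$$\mathbf E\Lambda(N_i)-\mathbf E\Lambda(N_i')\le\tfrac43\epsilon\Gamma q\le\delta q/32 .$$
Because $e^{-y}\le1-y/2$ on $[0,1]$, the left side of (2.5), minus $\mathbf E\Lambda(N_i)$, equals
$$\mathbf E\log\int e^{-\delta t^2/8}\,d\nu_{N_i}\le-\frac{\delta q}{16}\,\mathbf Ee^{-4\epsilon|N_i|}\le-\frac{\delta q}{32}.$$
This proves (2.5).

Now partition the support of $\mu$ according to $j(h)$, and let $c_j$ be a point of smallest Euclidean norm in cell $j$. Put $u=u(h)=h-c_{j(h)}$. Then
$$|u|_\infty\le2\epsilon,\qquad|c_{j(h)}|\le|h|,\qquad|u|\le2|h| .$$
Define
$$\Delta=\max_j\{\langle N,c_j\rangle-\delta|c_j|^2/4-\kappa L_j/2\},$$
and define $\Delta'$ likewise, with $-N'$ in place of $N$. By (2.3), $\mathbf Ee^{2\Delta/\kappa}\le\sum_je^{-L_j}\le1$. Hence $\mathbf E\Delta\le0$, and similarly $\mathbf E\Delta'\le0$. With $V(h)=\delta|h|^2/4+\kappa L(h)/2$, we have
$$\langle N,h\rangle-\delta|h|^2-\kappa L(h)\le\langle N,u\rangle-\delta|u|^2/8-V(h)+\Delta,$$
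$$\langle N',u\rangle-V(h)\le\langle N',h\rangle+\Delta'.$$
So it remains to show that
$$\mathbf E\log\int e^{\langle N,u\rangle-\delta|u|^2/8-V}d\mu\le\mathbf E\log\int e^{\langle N',u\rangle-V}d\mu .$$
To see this, replace $N_iu_i-\delta u_i^2/8$ by $N_i'u_i$, for one $i$ at a time. Conditionally on the other coordinates of $N$ and $N'$, each step is an instance of (2.5). □

Theorem 1.1 is proved by deriving exponential bounds from an entropy condition. The third lemma derives them from the existence of $T$ alone.

**Lemma 2.4.** *For $0<v_0<v_1$ there is a $\gamma>0$, depending only on $v_0,v_1$, with the following property. Let $T$ be an estimator, and put $\rho(g)=nR_{1/v_0}(T,g)$. From an observation of precision at least $v_1$, one can construct a randomized estimator $\tilde T$ such that, whenever $\rho(g)<\infty$,*
$$\mathbf E_g\exp\big[t\big(|\tilde T-g|^2-8\rho(g)\big)\big]\le2,\qquad0\le t\le\gamma. \tag{2.6}$$

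**Proof.** Put $w=(v_1-v_0)/2$ and $\alpha=w/(2v_0+w)$. Generate independent observations $Y'$ and $Y''=g+\xi/\sqrt w$, of precisions $v_0+w$ and $w$. Add normal noise to $Y'$ to lower its precision to $v_0$, and apply $T$. Let $Q$ be the conditional distribution of the result given $Y'$. Write $D=\{x:|x-g|^2\le2\rho(g)\}$. By Markov's inequality, $\mathbf EQ(D)\ge1/2$.

We use the reverse hypercontractive inequality of Borell (1982). It states that for standard normal vectors $Z,Z'$, jointly normal with cross-covariance $r\,\mathrm{Id}$, and for $f\ge0$,
$$\|\mathbf E(f(Z')|Z)\|_{L_{-\alpha}}\ge\|f(Z')\|_{L_\alpha}\qquad\text{if }r^2\le\frac{1-\alpha}{1+\alpha}.$$
Here $r^2=v_0/(v_0+w)=(1-\alpha)/(1+\alpha)$, and $f$ is an indicator. Therefore $\mathbf EQ(D)^{-\alpha}\le2$.

Draw $\tilde T$ from the distribution proportional to $e^{-w|Y''-x|^2/4}dQ(x)$. This distribution equals $e^{\ell(x)}dQ(x)/A$, where
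$$\ell(x)=\tfrac12\sqrt w\,\langle\xi,x-g\rangle-\tfrac14w|x-g|^2,\qquad A=\int e^\ell\,dQ .$$
Since $\mathbf Ee^{\ell(x)}=e^{-w|x-g|^2/8}$, we have
$$\mathbf E\big[Ae^{w|\tilde T-g|^2/8}\big]=1 .$$
Let $\bar x\in D$ be the mean of $Q(\cdot|D)$. By Jensen's inequality,
$$A\ge Q(D)\exp\big[\tfrac12\sqrt w\,\langle\xi,\bar x-g\rangle-\tfrac12w\rho(g)\big].$$
As $\xi$ is independent of $Q$, it follows that $\mathbf EA^{-\alpha}\le2e^{\alpha w\rho(g)}$. Take $\gamma=\alpha w/(8+8\alpha)$. Hölder's inequality gives
$$\mathbf Ee^{\gamma|\tilde T-g|^2}\le\Big(\mathbf E\big[Ae^{w|\tilde T-g|^2/8}\big]\Big)^{\frac\alpha{1+\alpha}}\big(\mathbf EA^{-\alpha}\big)^{\frac1{1+\alpha}}\le2e^{8\gamma\rho(g)}.$$
Smaller values of $t$ follow by Jensen's inequality. □

**Proof of Theorem 2.1.** By rescaling, we may take $\sigma=1$.

*Step 1. Reduction to a prior.* Let $\mathcal T$ consist of the maps $S=\nabla\psi:\mathbf R^n\to\mathcal B$, with $\psi$ convex, that have Lipschitz constant at most $4nB^2$. This set is convex, and it is compact for locally uniform convergence.

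Every $S\in\mathcal T$ is a penalized least squares estimator. Indeed, let $\psi^*$ be the convex conjugate of $\psi$. Then $S(y)$ is the unique maximizer of $\langle y,g\rangle-\psi^*(g)$. So it is the unique solution of (1.2) with
$$n\,\mathrm{pen}^2(g)=2\psi^*(g)+2\psi(0)+nB^2-|g|^2\ge0,\qquad g\in\mathcal B .$$

Put $v_0=1/(1+\eta)$ and $\rho(g)=nR_{1+\eta}(T,g)$. Let $(\theta,P)$ be drawn from a finitely supported prior on $\mathcal B\times\mathcal W(1,K)$, and let $W$ have conditional distribution $P$. Write $\pi$ for the distribution of $\theta$, and put $\bar\rho=\mathbf E\rho(\theta)$ and $\bar L=\mathbf EL(\theta)$. By Lemma 2.2, it suffices to find $S\in\mathcal T$ with
$$\mathbf E|S(\theta+W)-\theta|^2\le(1+\eta)\bar\rho+C\bar L. \tag{2.7}$$
Note that $m(v)\le\bar\rho$ for $v\ge v_0$.

*Step 2. The estimator.* Fix $v_0<v_1<a<1$, depending only on $\eta$, and put $b=\sqrt{a(1-a)}$. Let $\gamma$ be as in Lemma 2.4. Choose $u>0$ so small that, with $\delta=u^2/(8b^2)$,
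$$u\le a-v_1,\qquad17u\le\eta b^2,\qquad4\delta\le\gamma\wedge1 .$$
Choose $\Gamma=\Gamma(K)$ such that (2.3) holds for all $c_1W_i+c_2Z_i$ with $c_1,c_2\in[0,1]$. Take $\epsilon$ and $\kappa$ as in Lemma 2.3. Define
$$\psi_0(x)=\log\sum_g\pi(g)\exp\big[\langle x,g\rangle-a|g|^2/2-32\delta\rho(g)-\kappa L(g)\big].$$
The normalized summands form a probability distribution $\pi_x$, with mean $\nabla\psi_0(x)$ and covariance $\nabla^2\psi_0(x)$. Therefore
$$S(y)=\mathbf E\nabla\psi_0(ay+bZ)$$
belongs to $\mathcal T$. Put $X=a(\theta+W)+bZ$. By Jensen's inequality, the left side of (2.7) is at most
$$r=\mathbf E|\nabla\psi_0(X)-\theta|^2 .$$

*Step 3. The risk as a derivative.* Write $h=g-\theta$ and $N_t=aW+(b-\frac t{2b})Z$. Consider
$$F(t)=\mathbf E\log\sum_g\pi(g)\exp\Big[\langle N_t,h\rangle-\frac{a-t}2|h|^2-32\delta\rho(g)-\kappa L(g)\Big].$$
The exponents are affine in $t$, so $F$ is convex. At $t=0$, the normalized summands are $\pi_X(g)$. Gaussian integration by parts gives
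$$\mathbf E\langle Z,\nabla\psi_0(X)-\theta\rangle=b\,\mathbf E\,\mathrm{tr}\,\nabla^2\psi_0(X).$$
Hence
$$F'(0)=\frac12\mathbf E\int|g-\theta|^2d\pi_X(g)-\frac12\mathbf E\,\mathrm{tr}\,\nabla^2\psi_0(X)=\frac r2 ,$$
and by convexity,
$$r\le\frac2u\big(F(u)-F(0)\big). \tag{2.8}$$

*Step 4. Comparison with the normal model.* Let $\theta'$ be drawn from the posterior distribution given $G_v$, conditionally independently of $\theta$. The likelihood ratio of $g$ to $\theta$ is $\exp[\sqrt v\langle Z,h\rangle-v|h|^2/2]$. So for any function $\phi$,
$$\mathbf E\log\sum_g\pi(g)e^{\sqrt v\langle Z,h\rangle-v|h|^2/2+\phi(g,\theta)}=-\mathcal I(v)+\mathbf E\log\mathbf E\big(e^{\phi(\theta',\theta)}\,\big|\,\theta,G_v\big). \tag{2.9}$$
We apply Lemma 2.3 twice, conditionally on $(\theta,P)$ and with the code translated by $\theta$.

The coordinates of $N_0$ have variance $a$. Take $N=\sqrt aZ$ and $N'=N_0$. By (2.4), (2.9) and Jensen's inequality,
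$$\begin{aligned}F(0)&\ge-\mathcal I(a)-\mathbf E\big[\delta|\theta'-\theta|^2+32\delta\rho(\theta')+2\kappa L(\theta')\big]\\&\ge-\mathcal I(a)-34\delta\bar\rho-2\kappa\bar L ,\end{aligned} \tag{2.10}$$
where we used $\mathbf E|\theta'-\theta|^2=2m(a)$.

The coordinates of $N_u$ have variance $v=a-u+2\delta\in[v_1,1]$, and $(a-u)/2=v/2-\delta$. Take $N=N_u$ and $N'=\sqrt vZ$. By (2.4) and (2.9),
$$F(u)\le-\mathcal I(v)+\mathbf E\log\mathbf E\big(e^{2\delta|\theta'-\theta|^2-32\delta\rho(\theta')}\,\big|\,\theta,G_v\big).$$
Construct $\tilde T$ from $G_v$ as in Lemma 2.4, with independent randomization. Additional conditioning on $\tilde T$ does not change the inner expectation. Moreover, $|\theta'-\theta|^2\le2|\theta-\tilde T|^2+2|\theta'-\tilde T|^2$. So by Jensen's inequality, the last term is at most
$$4\delta\,\mathbf E|\theta-\tilde T|^2+\log\mathbf Ee^{4\delta(|\theta'-\tilde T|^2-8\rho(\theta'))}.$$
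The pairs $(\theta',\tilde T)$ and $(\theta,\tilde T)$ have the same distribution. Applying (2.6) to both terms, we find
$$F(u)\le-\mathcal I(v)+32\delta\bar\rho+\log4. \tag{2.11}$$

Finally, $\mathcal I(a)-\mathcal I(v)\le u\bar\rho/2$ by (2.2). Inserting (2.10) and (2.11) in (2.8) gives
$$r\le\Big(1+\frac{132\,\delta}u\Big)\bar\rho+\frac{4\kappa+4}u\,\bar L .$$
Since $132\delta/u\le17u/b^2\le\eta$, this proves (2.7). □

## 3. Fisher information

Suppose now that the errors have a common absolutely continuous density $p$, with Fisher information $J(p)=\int(p')^2/p<\infty$. We call $p$ *regular* if moreover
$$\int p(y-t)\log\frac{p(y-t)}{p(y)}\,dy\le\big(J(p)/2+o(1)\big)t^2,\qquad t\to0. \tag{3.1}$$
The normal, Laplace, logistic and Student densities are regular.

The next two theorems show that this model has essentially the same risk functions as the normal model with variance $1/J(p)$. The first gives lower bounds.

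**Theorem 3.1.** *Let $p$ be regular, $\sigma^2<1/J(p)$ and $\eta>0$. There are $\epsilon>0$ and $C<\infty$, depending only on $p,\sigma,\eta$, with the following property. For every estimator $S$ and every $\epsilon$-code $L$, there is an estimator $T$ with*
$$R_{\sigma^2}(T,g_0)\le(1+\eta)R_p(S,g_0)+C\,\frac{L(g_0)}n,\qquad g_0\in\mathcal B. \tag{3.2}$$

In the other direction, $p$ need be neither regular nor known. Let $\mathcal P$ be the set of centered densities with finite variance and finite Fisher information.

**Theorem 3.2.** *For each $p\in\mathcal P$ and all rationals $\sigma^2>1/J(p)$ and $\eta>0$, there are a rational $\epsilon>0$ and a constant $C$, depending only on $p,\sigma,\eta$, such that the following holds. Let $n$ and $B$ be given, together with an estimator $T_\sigma$ for each rational $\sigma^2$ and an $\epsilon$-code $L_\epsilon$ for each rational $\epsilon$. Then there is a single estimator $S$ such that, for all $(p,\sigma,\eta)$ with $C\le B$,*
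$$R_p(S,g_0)\le(1+\eta)R_{\sigma^2}(T_\sigma,g_0)+CB^3\,\frac{L_\epsilon(g_0)+\log n}n,\qquad g_0\in\mathcal B. \tag{3.3}$$

In both proofs we apply Lemma 2.2 to the set of all estimators with values in $\mathcal B$. This set is weak-star compact in $L_\infty(\mathbf R^n;\mathbf R^n)$. The risks are convex, and they are lower semi-continuous because the errors have densities.

A *channel* is a family $(P_t)$ of distributions of an output $X$, indexed by a real input $t$. We say that it has *local information* $J$ if
$$I(t;X)=\big(J/2+o(1)\big)\,\mathrm{var}(t),\qquad\epsilon\to0,$$
uniformly over all finitely supported distributions of $t$ on $[-\epsilon,\epsilon]$.

**Lemma 3.3.** *In each of the following cases, the local information equals the Fisher information $J$ at $t=0$, which we assume to be positive:*

*(a) $P_t$ has density $p(\cdot-t)$, with $p$ regular;*

*(b) there are finitely many outputs, with positive and continuously differentiable probabilities.*

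**Proof.** Write $\mathrm{KL}$ for the Kullback–Leibler divergence. In both cases, $\mathrm{KL}(P_t,P_{t'})\le(J/2+o(1))(t-t')^2$ for $|t|,|t'|\le\epsilon$. The upper bound now follows from $I(t;X)\le\mathbf E\,\mathrm{KL}(P_t,P_{\mathbf Et})$.

For the lower bound, let $\phi$ be the score at $t=0$, truncated at a fixed high level. Let $V$ be its variance under $P_0$. The function $\tau(t)=P_t\phi$ is continuously differentiable; in case (a) this holds because $p'\in L_1$. Let $Q$ be the marginal distribution of $X$, and put $d=\tau(t)-Q\phi$ and $\lambda=d/V$. Then $\lambda=O(\epsilon)$, and $Q\to P_0$ in total variation, uniformly. The variational formula for the divergence gives
$$\mathrm{KL}(P_t,Q)\ge\lambda d-\log Qe^{\lambda(\phi-Q\phi)}=(1+o(1))\frac{d^2}{2V}.$$
Averaging over $t$, we obtain
$$I(t;X)\ge\Big(\frac{\tau'(0)^2}{2V}-o(1)\Big)\mathrm{var}(t).$$
As the truncation level increases, both $\tau'(0)$ and $V$ tend to $J$. □

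Let $A_s\subset\{1,\ldots,n\}$ contain each index independently with probability $s$, independently of everything else. For a vector $X$, let $X^{s,i}$ consist of $A_s$ and the coordinates $X_k$ with $k\in A_s\setminus\{i\}$. Differentiating the probabilities of the subsets and using the chain rule, one finds that for any $U$ with finitely many values,
$$\frac d{ds}I(U;X_{A_s}|A_s)=\sum_{i=1}^nI(U;X_i|X^{s,i}). \tag{3.4}$$

**Lemma 3.4.** *Consider a channel with local information $J>0$, and fix $\eta,v>0$ and $0<s\le1$. There is an $\epsilon>0$, not depending on $n$, with the following property. Let $\theta$ take finitely many values in $[-\epsilon,\epsilon]^n$, and let $X$ be obtained by passing its coordinates independently through the channel.*

*(a) If $v>J$, then $m(v)\le(1+\eta)\,\mathrm{mmse}(\theta|X)$.*

*(b) If $v<sJ$, then $\sum_i\mathrm{mmse}(\theta_i|X^{s,i})\le(1+\eta)\,m(v)$.*

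**Proof.** Suppose that $I(t;X)\le I(t;X')$ for two channels and all finitely supported inputs on $[-\epsilon,\epsilon]$. Then $I(\theta;X,E)\le I(\theta;X',E)$ for any further data $E$ that are conditionally independent of the outputs given $\theta$. To see this, exchange the outputs one at a time. If $E_i$ denotes all data except output $i$, then
$$I(\theta;X_i,E_i)=I(\theta;E_i)+I(\theta_i;X_i|E_i),$$
and the assumption applies conditionally on $E_i$.

Fix a small $\zeta>0$. By Lemma 3.3, for $\epsilon$ small our channel lies, in the above sense, between the normal channels of precisions $J-\zeta$ and $J+\zeta$.

(a) Put $w=v-J$. By (2.2), applied first conditionally on $X$ and then unconditionally,
$$\begin{aligned}\frac w2\,\mathrm{mmse}(\theta|X)&\ge I(\theta;X,G_w)-I(\theta;X)\\&\ge\mathcal I(v-\zeta)-\mathcal I(J+\zeta)\ge\frac{w-2\zeta}2\,m(v).\end{aligned}$$
For $\zeta$ small, this is the assertion.

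(b) Denote the sum by $D(s)$. It is non-increasing in $s$. Choose $r<s$ with $rJ>v$, and take $\zeta<rJ-v$. Put $\Phi(s)=I(\theta;X_{A_s}|A_s)$. By (3.4), $\Phi'\ge(J-\zeta)D/2$ for $\epsilon$ small. The channels that retain the output with probability $s$ or $r$, and erase it otherwise, have local information $sJ$ and $rJ$. So for $\epsilon$ small,
$$\begin{aligned}\frac{(s-r)(J-\zeta)}2D(s)&\le\Phi(s)-\Phi(r)\le\mathcal I(sJ+\zeta)-\mathcal I(rJ-\zeta)\\&\le\frac{(s-r)J+2\zeta}2\,m(v).\end{aligned}$$
Again take $\zeta$ small. □

To use Lemma 3.4, we reveal to the statistician which cube contains $\theta$. The next lemma bounds the value of such information by its Shannon entropy $H(U)$. Recall that $H(U)\le\mathbf E\,l(U)$ whenever $\sum_ue^{-l(u)}\le1$.

**Lemma 3.5.** *Let $\theta$ and $U$ be functions of a random variable $x$ with finitely many values.*

*(a) For $v>w>0$,*
$$m(v)\le\mathrm{mmse}(\theta|G_w,U)+\frac{2H(U)}{v-w}.$$

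*(b) Let $Y=\theta+W$ with $\theta\in\mathcal B$. Suppose that given $x$, the $W_i$ are independent and centered, with variances at most $B^2$. Then for $0\le s<1$,*
$$\mathrm{mmse}(\theta|Y)\le\sum_i\mathrm{mmse}(\theta_i|Y^{s,i},U)+\frac{8B^2H(U)}{1-s}.$$

**Proof.** (a) We have $\mathcal I(v)=I(\theta;G_v|U)+I(U;G_v)$, and the last term lies in $[0,H(U)]$. So by (2.2),
$$\frac{v-w}2\,m(v)\le\mathcal I(v)-\mathcal I(w)\le\frac{v-w}2\,\mathrm{mmse}(\theta|G_w,U)+H(U).$$

(b) By (3.4), there is an $r\in[s,1]$ with $\sum_iI(U;Y_i|Y^{r,i})\le H(U)/(1-s)$. Let $P$ and $Q$ be the conditional distributions of $Y_i$ given $(Y^{r,i},U)$ and given $Y^{r,i}$, respectively. Their means are the corresponding conditional means of $\theta_i$, and their second moments are at most $2B^2$. By Cauchy–Schwarz,
$$\Big(\int y\,d(P-Q)\Big)^2\le8B^2\int(\sqrt{dP}-\sqrt{dQ})^2\le8B^2\,\mathrm{KL}(P,Q).$$
Therefore
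$$\mathrm{mmse}(\theta_i|Y)\le\mathrm{mmse}(\theta_i|Y^{r,i})\le\mathrm{mmse}(\theta_i|Y^{r,i},U)+8B^2I(U;Y_i|Y^{r,i}).$$
Sum over $i$, and use $r\ge s$. □

**Proof of Theorem 3.1.** Put $v=1/\sigma^2$ and $w=(v+J(p))/2$. Let $\theta$ have a finitely supported prior, and put $U=j(\theta)$. Conditionally on $U$, Lemma 3.4(a) applies to $\theta-f_U$ and $Y-f_U$, at precision $w$. Together with Lemma 3.5(a), this gives
$$m(v)\le(1+\eta)\,\mathrm{mmse}(\theta|Y,U)+\frac{2H(U)}{v-w}\le\mathbf E\Big[(1+\eta)nR_p(S,\theta)+\frac{2L(\theta)}{v-w}\Big].$$
Now apply Lemma 2.2. □

**Proof of Theorem 3.2.** We pass the data through a randomized quantizer, chosen so that its output depends on $p$ through finitely many numbers.

*Step 1. Quantizers.* Let $\mathcal Q$ be the countable set of finite vectors $q=(q_k)$ of strictly positive trigonometric polynomials, with a common integer period, rational coefficients and $\sum_kq_k=1$. Reporting $k$ with probability $q_k(t+W_i)$ defines the channel
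$$P_t(k)=\int q_k(t+y)p(y)\,dy. \tag{3.5}$$
Its Fisher information at zero is
$$J_q=\sum_k\frac{(\int q_kp')^2}{\int q_kp}.$$

We claim that $\sup_{q\in\mathcal Q}J_q\ge J(p)$. If the $q_k$ were the indicators of a finite partition into sets of positive probability, then $J_q$ would be the second moment of the conditional expectation of the score. This can be made arbitrarily close to $J(p)$. In $L_1((p+|p'|)dy)$, such a vector of indicators is a limit of continuous periodic probability vectors. By Fejér's theorem and a small perturbation, these are uniform limits of elements of $\mathcal Q$. The claim follows.

For fixed $q$, as $p$ varies, the functions (3.5) stay in a bounded subset of a finite-dimensional space. So they can be divided into at most $n^{c(q)}$ groups, such that within a group the distributions $P_t$ differ by at most $n^{-2}$ in total variation, for all $t$.

*Step 2. The constants.* Given $(p,\sigma,\eta)$, choose $q\in\mathcal Q$ and $s<1$ with $sJ_q>1/\sigma^2$. By Lemma 3.3(b), there is a rational $\epsilon$ for which Lemma 3.4(b) holds for the channel (3.5), with $v=1/\sigma^2$. The quadruple $\tau=(q,\sigma^2,\eta,\epsilon)$ ranges over a countable set. Fix numbers $l(\tau)$ with $\sum_\tau e^{-l(\tau)}\le1$, and take
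$$C=\max\Big\{\frac1{1-s},\ \Big(\int y^2p(y)\,dy\Big)^{1/2},\ 12+8l(\tau)+8c(q)\Big\}.$$

*Step 3. The Bayes risk.* Let $x=(\theta,p,\sigma,\eta)$ have a finitely supported prior, with $\theta\in\mathcal B$ and $C\le B$ on its support. Let $U$ consist of $\tau$, the index $j(\theta)$ in the code $L_\epsilon$, and the group of the channel. Then
$$H(U)\le\mathbf E\big[l(\tau)+L_\epsilon(\theta)+c(q)\log n\big].$$

Condition on $U$, and let $X$ be obtained by quantizing the coordinates of $Y-f_{j(\theta)}$. Select one support point with this value of $U$. If $X$ were generated by the channel of that point, Lemma 3.4(b) would apply, also with $s$ increased to $s_B=1-1/B$. It would yield estimators of $\theta_i$ based on $X^{s_B,i}$, with values in $[-B,B]$ and total risk at most
$$(1+\eta)\,\mathbf E\big[nR_{\sigma^2}(T_\sigma,\theta)\,\big|\,U\big].$$
The actual distribution of $(\theta,X)$ differs from this one by at most $1/n$ in total variation. The total loss is at most $4nB^2$, so the actual risk is larger by at most $4B^2$.

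These estimators are randomized functions of $(Y^{s_B,i},U)$. Lemma 3.5(b) therefore gives
$$\begin{aligned}\mathrm{mmse}(\theta|Y)&\le\mathbf E\big[(1+\eta)nR_{\sigma^2}(T_\sigma,\theta)\big]+4B^2+8B^3H(U)\\&\le\mathbf E\big[(1+\eta)nR_{\sigma^2}(T_\sigma,\theta)+CB^3(L_\epsilon(\theta)+\log n)\big].\end{aligned}$$
Lemma 2.2 completes the proof. □

## 4. Examples

### 4.1. Exact adaptation over general classes

Write
$$M_n(\mathcal G,\sigma^2)=\inf_T\sup_{g\in\mathcal G}R_{\sigma^2}(T,g),\qquad M_n(\mathcal G,p)=\inf_T\sup_{g\in\mathcal G}R_p(T,g).$$
Suppose that $\mathcal G$ is star-shaped, for instance convex. Adding noise gives the first of the following inequalities, and rescaling gives the second:
$$M_n(\mathcal G,\sigma^2)\le M_n(\mathcal G,\lambda\sigma^2)\le\lambda M_n(\mathcal G,\sigma^2),\qquad\lambda\ge1. \tag{4.1}$$

**Corollary 4.1.** *Let each of $\mathcal G_1,\mathcal G_2,\ldots$ be star-shaped and uniformly bounded. Suppose that along a given sequence of designs, for all $k$ and all $\epsilon>0$,*
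$$H_\infty(\epsilon,\mathcal G_k)+\log n=o\big(nM_n(\mathcal G_k,1)\big). \tag{4.2}$$

*(a) For each $\sigma$ there is one sequence of penalties such that, for all $k$ and all $K\ge2\sigma$,*
$$\sup_{\mathcal W(\sigma,K)}\ \sup_{g_0\in\mathcal G_k}\mathbf E\|\hat g_n-g_0\|^2=(1+o(1))\,M_n(\mathcal G_k,\sigma^2).$$

*(b) There is one sequence of estimators $S_n$ such that, for all $k$ and all $p\in\mathcal P$,*
$$\sup_{g_0\in\mathcal G_k}R_p(S_n,g_0)\le(1+o(1))\,M_n(\mathcal G_k,1/J(p)).$$

*(c) For all $k$ and all regular $p\in\mathcal P$,*
$$M_n(\mathcal G_k,p)=(1+o(1))\,M_n(\mathcal G_k,1/J(p)).$$

**Proof.** The $\epsilon$-nets of the classes together give a code with $L_\epsilon\le H_\infty(\epsilon,\mathcal G_k)+k$ on $\mathcal G_k$.

(a) Fix $\eta$, $K$ and $B$. Let $T_k$ be minimax over $\mathcal G_k$ at variance $(1+\eta)^2\sigma^2$, up to a factor $1+\eta$. Apply Lemma 2.2 to the pairs $(g,k)$, and Lemma 3.5(a) with $U=k$. This gives an estimator $T$ with
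$$R_{(1+\eta)\sigma^2}(T,g)\le R_{(1+\eta)^2\sigma^2}(T_k,g)+C'k/n$$
for all $k$ and $g\in\mathcal B$, where $C'$ depends only on $\sigma$ and $\eta$. By Theorem 2.1, (4.1) and (4.2), we obtain a penalty with maximal risk at most $((1+\eta)^4+o(1))M_n(\mathcal G_k,\sigma^2)$ on each $\mathcal G_k\subset\mathcal B$.

Now take $1/\eta=K=B=m_n$. Let $m_n\to\infty$ so slowly that the $o(1)$ terms are at most $1/m_n$ for $k\le m_n$. This proves the upper bound. The lower bound holds because $\mathcal W(\sigma,K)$ contains the normal distribution.

(b) In Theorem 3.2, let $T_\sigma$ be the estimators from (a). Let $B\to\infty$ so slowly that (4.2) remains true after multiplying its left side by $B^3$, for all $k$ and all rational $\epsilon$. For fixed $(k,p,\sigma,\eta)$, the maximal risk is then at most $(1+\eta+o(1))M_n(\mathcal G_k,\sigma^2)$. Let $\eta\downarrow0$ and $\sigma^2\downarrow1/J(p)$, and use (4.1).

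(c) The upper bound is (b). The lower bound follows from Theorem 3.1, (4.1) and (4.2), on letting $\eta\downarrow0$ and $\sigma^2\uparrow1/J(p)$. □

Condition (4.2) is weak. Alon, Ben-David, Cesa-Bianchi and Haussler (1997) show that a uniformly bounded class with finite fat-shattering dimension at every scale has $H_\infty(\epsilon,\mathcal G)=O(\log^2n)$, uniformly over designs. Subject to measurability, these are exactly the uniform Glivenko–Cantelli classes. So Corollary 4.1 covers every convex class of this kind whose minimax risk is of larger order than $\log^2n/n$.

### 4.2. Sobolev, Hölder and shape restricted classes

Take $z_i=i/n$, and consider the classes
$$\Big\{g:\int_0^1|g^{(s)}|^2\le b_1^2,\ \sup|g|\le b_2\Big\},\qquad s=1,2,\ldots$$
They are totally bounded for the uniform norm, so $H_\infty(\epsilon,\cdot)=O(1)$. Moreover, $nM_n\asymp n^{1/(2s+1)}$. Hence (4.2) holds. By (4.1) and rescaling, it is enough to list the rational $b_1,b_2$.

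Thus one sequence of penalties, depending on the errors only through $\sigma$, is exactly minimax for all $s$ and all radii. The bounds in Sections 3.1.3–3.1.4 of van de Geer (2001) lose a power of the largest admitted $s$. Whether or not this loss is real for the penalties used there, it is not inherent in penalized least squares.

The list may also contain the Hölder balls of any countable set of exponents $\alpha>0$, for which $nM_n\asymp n^{1/(2\alpha+1)}$. It may further contain the classes of bounded monotone functions, of bounded convex functions, and of functions with bounded supremum and variation. These have finite fat-shattering dimensions, and $nM_n$ grows at least like a power of $n$. In all these cases the minimax risk depends on a regular $p\in\mathcal P$, to first order, only through $J(p)$. One does not need to know the value of the normal minimax constant.

### 4.3. Thresholding

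Let $\alpha_1,\ldots,\alpha_n$ be the coefficients of $g_0$ in any basis that is orthonormal for $\|\cdot\|$. By Donoho and Johnstone (1994), soft thresholding has normal risk at most
$$\mathcal R(g_0)=(2\log n+1)\Big(\frac{\sigma^2}n+\sum_k\min\big(\alpha_k^2,\sigma^2/n\big)\Big).$$
Theorem 2.1 gives a penalty with
$$\mathbf E\|\hat g_n-g_0\|^2\le(1+\eta)^2\,\mathcal R(g_0)+CL(g_0)/n$$
for all $g_0\in\mathcal B$, throughout $\mathcal W(\sigma,K)$. The corresponding bound in Section 3.2.1 of van de Geer (2001) has an unspecified function of $K$ in place of $2\sigma^2$.

### 4.4. The remainder cannot be omitted

Let $W_i=\pm6$ with probability $1/72$ each, and $W_i=0$ otherwise. Then (1.1) holds with $\sigma=1$ and $K=8$. For $1\le d\le n$, take $\mathcal G=\{-6,6\}^d\times\{0\}^{n-d}$, with $L=d$ on $\mathcal G$.

Under the uniform prior, $Y_i=0$ with probability $1/72$ for $i\le d$, and both signs are then equally likely. So every estimator has maximal risk at least $d/(2n)$. For normal errors of variance at most 2, estimating the first $d$ coordinates by $6\,\mathrm{sign}(Y_i)$ and the others by zero gives risk at most $72e^{-9}d/n<0.01\,d/n$. Hence the order $L/n$ of the remainder in (2.1) cannot be improved.

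## 5. Conclusion

Under (4.2), exact constants for quadratic risk reduce to a problem about normal errors. Penalized least squares attains the normal constant at the variance of the errors, adaptively and without knowledge of $K$. For regular densities, the best constant over all estimators is the normal one at the inverse Fisher information.

For Sobolev classes, exact constants under non-normal errors were obtained by Golubev and Nussbaum (1990) and Efromovich (1996). Their arguments use the ellipsoidal shape of the class. The established general route is asymptotic equivalence (Grama and Nussbaum (2002)). It covers all bounded losses, but assumes Hölder smoothness above $1/2$ and a given smooth error density. Our results concern quadratic loss only. In return they hold for each $n$, need no smoothness of $g_0$, and give estimators that do not use the error distribution. Theorem 3.2 can be viewed as an analogue, for general regression classes, of the adaptive location estimator of Stone (1975).

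Several ideas in the proofs come from elsewhere. Gribonval (2011) observed that normal posterior means are penalized least squares estimators. Lemma 2.3 is a version of Lindeberg's method for free energies (Carmona and Hu (2006)). The closest universality results known to us concern rank-one matrix estimation (Krzakala, Xu and Zdeborová (2016), Guionnet, Ko, Krzakala and Zdeborová (2023)). There the factors have product priors, the entries of the signal tend to zero at a prescribed rate, and errors are measured against the dimension. Here the prior is arbitrary, and errors are measured against the risk itself.

The tempered posterior in Lemma 2.4 is as in Zhang (2006). In Section 3, the ordering of channels and its tensorization go back to Körner and Marton (1977). Weak signal expansions like Lemma 3.3 are classical (Prelov and van der Meulen (1993)), and (3.4) is the area formula of coding theory (Ashikhmin, Kramer and ten Brink (2004)). Lemma 3.5 is a Bayesian form of the aggregation arguments of Yang and Barron (1999) and Nemirovski (2000).

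The results have limitations. The penalty is obtained from a minimax argument, need not be convex, and comes with no efficient algorithm. Theorem 2.1 assumes that the common variance is known. Finally, when $L$ is of the same order as $n$ times the risk, as in parametric models, the theorems do not identify the leading constant.
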